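\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{algorithm}{TSC algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\EX}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\dm}{d_{\min}}
\newcommand{\Dm}{D_{\min}}
\DeclareMathOperator*{\avg}{avg}

\title{Dimensions Decide the Consistency of\\ Subspace Clustering via Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding-based subspace clustering (TSC) applies spectral clustering to the nearest neighbor graph of the data. We ask for which fixed arrangements of intersecting subspaces its clustering error tends to zero as the number of points grows. The answer involves dimensions and not affinities. If subspaces of dimensions $d_k\le d_\ell$ intersect in $t\ge1$ dimensions, one compares $(d_\ell-t)/(d_\ell-1)$ with $2/(\dm-1)$, where $\dm$ is the smallest dimension in the entire arrangement. For subspaces that do not contain one another, and apart from one degenerate configuration, we obtain a necessary and sufficient condition for consistency at all cluster proportions. For equal dimensions the condition is that no two subspaces share a hyperplane. For unequal dimensions, adding a subspace orthogonal to all the others can turn a vanishing error into a constant one. We also show that the eigengap estimate of the number of subspaces diverges, even for orthogonal subspaces, and we give a consistent replacement.
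\end{abstract}

\section{Introduction}

Subspace clustering is the task of sorting $N$ points, drawn from unknown subspaces $S_1,\dots,S_L$ of $\reals^m$, by the subspace they came from. One of the simplest methods for it is the thresholding-based subspace clustering (TSC) algorithm of Heckel and B\"olcskei \cite{HB}. It joins each point to its $q$ nearest neighbors in angle and runs normalized spectral clustering on the resulting graph.

If the subspaces do not intersect, TSC clusters noiseless random data exactly once $N$ is large \cite[Thm.~1]{HB}. The guarantees aimed at intersecting subspaces \cite[Thm.~2, Cor.~1]{HB} require all affinities to be at most $1/(15\log N)$. Here the affinity of two subspaces is the root mean square of the cosines of their principal angles. Intersecting subspaces of dimension at most $d$ have affinity at least $1/\sqrt d$, so every intersecting arrangement violates this requirement once $N>e^{\sqrt d/15}$. The experiment in \cite[Sec.~8.1.1]{HB} nevertheless shows small errors for subspaces that intersect substantially. This leads to the following question.
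\begin{quote}
\emph{Keep the subspaces fixed and let $N\to\infty$. For which arrangements does the fraction of points misclassified by TSC tend to zero?}
\end{quote}

\paragraph*{Contributions:}
We work in the noiseless model of \cite{HB}, with $q$ anywhere between a multiple of $\log N$ and $o(N)$, and we analyze the whole algorithm, including the final $k$-means step. The decisive inequality for a pair of subspaces that intersect in $t_{k\ell}\ge1$ dimensions is
\begin{equation}\label{eq:crit}
\frac{t_{k\ell}-1}{\max(d_k,d_\ell)-1}+\frac{2}{\dm-1}<1 .
\end{equation}
If it holds for all intersecting pairs, the error is at most a constant times a power of $q/N$, whatever the angles. Now suppose that no subspace contains another. If \eqref{eq:crit} is strictly reversed for a pair with $\max(d_k,d_\ell)>\dm$, a constant fraction of the points is misclassified at all cluster proportions. We also determine which of the remaining arrangements are clustered consistently at all proportions, except for one configuration with $\dm=3$ in which three subspaces share a line. Finally, we show that the eigengap heuristic used in \cite{HB} returns $\hat L\to\infty$ on the arrangements that TSC clusters consistently at all proportions according to Theorem~\ref{thm:pos}, provided that $q/\log N\to\infty$.

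\paragraph*{Relation to previous work:}
Affinity conditions of the above kind go back to the analysis of sparse subspace clustering in \cite{SC}. Li and Gu \cite{LG} and Wang et al.\ \cite{WLSB} bound the error of spectral clustering on graphs defined by a fixed correlation threshold, again in terms of affinities.

The closest work is that of Bungert and Slep\v cev \cite{BS}. They consider two intersecting manifolds and a graph with one common bandwidth. They prove that its normalized Laplacian decouples in the limit, unless the manifolds have equal dimension and meet in codimension one. Our positive result for equal dimensions is the nearest neighbor counterpart of theirs, and likewise rests on sets of codimension two having zero capacity. For unequal dimensions, the radii in a nearest neighbor graph differ by powers of $q/N$, and the answer changes (Section~\ref{sec:comp}). Graphs designed to separate intersecting manifolds are studied in \cite{ALZ,GHL,CL}, and \cite{GHL} gives a numerical example in which the plain nearest neighbor graph fails. Separated clusters of mixed dimensions are treated in \cite{AC}, and nearest neighbor Laplacians on a single manifold in \cite{CG}. We know of no earlier consistency criterion for spectral clustering on the nearest neighbor graph of intersecting clusters.

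The principle that spectral clustering compares exit times with relaxation times is due to Nadler and Galun \cite{NG}. We also use interpolation of graph functions as in \cite{BIK}, the variational approach of \cite{GS}, and the usual dyadic proof of trace inequalities (cf.\ \cite{AH}). The main new tool is a lower bound on the conductance of an intersection at which several neighborhood radii meet (Lemmas~\ref{lem:descent} and~\ref{lem:couple}).

\paragraph*{Outline of the paper:}
Section~\ref{sec:alg} recalls the algorithm and the data model. Section~\ref{sec:res} contains the results on the clustering error, and Section~\ref{sec:L} those on estimating $L$. Section~\ref{sec:comp} compares TSC with graphs of fixed bandwidth. The proofs are in the appendices.

\paragraph*{Notation:}
We set $d_\ell=\dim S_\ell$, $\dm=\min_\ell d_\ell$, and $t_{k\ell}=\dim(S_k\cap S_\ell)$. Two subspaces \emph{intersect} if $t_{k\ell}\ge1$. An index $\ell$ is \emph{minimal} if $d_\ell=\dm$. The Euclidean norm is $|\cdot|$, and $a\vee b=\max(a,b)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $N$ and $q$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The mean over a set $B$ is $\avg_B$.

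\section{The TSC algorithm and the data model}\label{sec:alg}

Fix $L\ge2$ distinct subspaces with $\dm\ge2$. The cluster $\X_\ell$ consists of $n_\ell$ points uniform on the unit sphere of $S_\ell$, and all points are independent. Let $\X=\X_1\cup\dots\cup\X_L$, $N=\sum_\ell n_\ell$, and $s(x,y)=\arccos|\langle x,y\rangle|$.

\begin{algorithm}[\cite{HB}]
The input is $\X$, $L$, and $q$.

{\bf Step 1:} Set $Z_{xy}=e^{-2s(x,y)}$ if $y$ is one of the $q$ nearest neighbors of $x$ with respect to $s$, and $Z_{xy}=0$ otherwise. Let $G$ be the graph with weights $A_{xy}=Z_{xy}+Z_{yx}$.

{\bf Step 2:} Form the matrix whose columns are orthonormal eigenvectors for the $L$ smallest eigenvalues of the symmetric normalized Laplacian of $G$. Scale its rows to unit length.

{\bf Step 3:} Split the rows into $L$ groups by minimizing the $k$-means objective.
\end{algorithm}

Steps 2 and 3 spell out normalized spectral clustering \cite{NJW}. The first eigenvector is taken to be the trivial one. Any other ambiguity may be resolved arbitrarily. The clustering error $\CE$ is the fraction of misclassified points under the best matching of labels. We let $N\to\infty$ with
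\begin{equation}\label{eq:regime}
n_\ell/N\to w_\ell>0,\qquad q\ge C_0\log N,\qquad p:=q/N\to0,
\end{equation}
where $C_0$ depends only on the subspaces. TSC is \emph{consistent at the proportions} $w=(w_\ell)$ if $\CE\to0$ in probability.

\section{Performance results for intersecting subspaces}\label{sec:res}

\begin{definition}
For an intersecting pair with $d_k\le d_\ell$, let
\[
\beta_{k\ell}=\frac{d_\ell-t_{k\ell}}{d_\ell-1},\qquad \gamma=\frac2{\dm-1}.
\]
The pair is \emph{thin} if $\beta_{k\ell}>\gamma$, or if $d_k=\dm=t_{k\ell}+2$. It is \emph{thick} if $\beta_{k\ell}<\gamma$ and $d_\ell>\dm$.
\end{definition}

The inequality $\beta_{k\ell}>\gamma$ is \eqref{eq:crit}. The second way of being thin implies $\beta_{k\ell}\ge\gamma$, so it only adds certain cases of equality.

\begin{theorem}\label{thm:pos}
Suppose that every intersecting pair is thin, and let $\beta_*$ be the smallest $\beta_{k\ell}$. For every $w$ there is a constant $C$ such that, for large $N$ and with probability at least $1-1/N$,
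\[
\CE\le C\kappa_N,\qquad
\kappa_N:=\begin{cases}(q/N)^{\beta_*-\gamma},&\beta_*>\gamma,\\ 1/\log(N/q),&\beta_*=\gamma.\end{cases}
\]
If no pair intersects, this holds with $\kappa_N=0$.
\end{theorem}

The angles enter only through the constants, and one subspace may even contain another. For example, uniform outliers are a cluster with subspace $\reals^m$. Suppose that the inlier subspaces have dimension $d$ and that no two of them share a hyperplane. If $(m-d-2)(d-3)>4$, then TSC with one additional group recovers the outliers too, up to $o(N)$ points, without a separate detection step.

The converse results use the following assumption.
\begin{equation}\label{eq:N}
\text{Some subspace $S_\circ$ of dimension $\dm$ is contained in no other $S_\ell$.}
\end{equation}

\begin{theorem}\label{thm:neg}
Suppose that \eqref{eq:N} holds and that some pair is thick. For every $w$ there is a constant $c>0$ such that, for large $N$, we have $\CE\ge c$ with probability at least $1-1/N$.
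\end{theorem}

A pair that is neither thin nor thick either has $\beta_{k\ell}=\gamma$ or consists of two subspaces of dimension $\dm$ that share a hyperplane. Such a pair causes failure at unbalanced proportions.

\begin{theorem}\label{thm:bdry}
Suppose that \eqref{eq:N} holds and that some intersecting pair is not thin. If $\dm=3$, suppose also that the intersection of this pair is not a line lying in one of the three-dimensional subspaces $S_j$. Then there are a member $S_\ell$ of the pair and a constant $\alpha_0>0$ such that the conclusion of Theorem~\ref{thm:neg} holds whenever $w_\ell<\alpha_0$ and the other proportions are equal.
\end{theorem}

Apart from the stated exceptions, TSC is therefore consistent at all proportions if and only if all intersecting pairs are thin. In the following two cases the exceptions cannot occur.

\begin{corollary}\label{cor}
(a) If all subspaces have dimension $d$, TSC is consistent at all proportions if and only if $t_{k\ell}\le d-2$ for all $k\ne\ell$.

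(b) If $L=2$, $d_1\le d_2$, and $S_1\not\subset S_2$, TSC is consistent at all proportions if and only if
\[
t_{12}\le d_1-2\qquad\text{or}\qquad (d_1-3)(d_2-d_1-1)>2 .
\]
\end{corollary}

The experiment in \cite[Sec.~8.1.1]{HB} uses two ten-dimensional subspaces that intersect in $t$ dimensions. TSC is consistent for all $t\le8$. Now add a four-dimensional subspace orthogonal to both. TSC remains consistent for $t\le3$, but fails at all proportions for $t\ge5$. If an orthogonal plane is added instead, it fails for every $t\ge1$. The same happens for a plane together with two $d$-dimensional subspaces, $d\ge3$, that share a line, all other principal angles being $\pi/2$. The largest affinity is then $1/\sqrt d$, so no fixed positive bound on the affinities implies consistency.

A heuristic explains the exponents. A random walk on $G$ makes steps of length about $h_\ell\approx p^{1/(d_\ell-1)}$ in $\X_\ell$, and needs $h_\ell^{-2}$ steps to spread over that cluster. The cluster of lowest dimension is the slowest, with $p^{-\gamma}$ steps. The walk can pass from $\X_\ell$ to $\X_k$ only within distance $h_\ell$ of $S_k\cap S_\ell$, and this region holds a fraction $p^{\beta_{k\ell}}$ of the points. The first $L$ eigenvectors describe the slowest motions of the walk. They should thus encode the clusters when $p^{\beta_{k\ell}}\ll p^{\gamma}$ for all pairs.

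Counting edges in this way only bounds the flow between clusters from above. The converse has to deal with the structure of $G$ near an intersection, where a cluster with a smaller radius captures the neighbors of the other one and where further subspaces may interfere.

\section{Estimation of the number of subspaces}\label{sec:L}

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the normalized Laplacian of $G$. For unknown $L$, \cite[Sec.~2.3]{HB} uses the eigengap heuristic \cite{vL},
\[
\hat L=\arg\max_{i<N}\,(\lambda_{i+1}-\lambda_i).
\]

\begin{theorem}\label{thm:gap}
Suppose that no subspace contains another, that every intersecting pair is thin, and that $q/\log N\to\infty$. Then $\hat L\to\infty$ in probability. In contrast, for every fixed $K\ge L$, with probability tending to one,
\[
\max\big\{i\le K:\ \lambda_{i+1}>\lambda_i\sqrt{\log(N/q)}\big\}=L .
\]
\end{theorem}

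The theorem includes orthogonal subspaces, for which the connected components of $G$ are exactly the clusters. The remark in \cite[Sec.~2.3]{HB} that this property ensures $\hat L=L$ is thus valid when $\hat L$ counts zero eigenvalues, but not when it is the eigengap estimate. The reason is that the low spectrum of a cluster consists of nearly degenerate groups, one for each even degree of spherical harmonics, and the gaps between the groups grow.

\section{Comparison with graphs of fixed bandwidth}\label{sec:comp}

Nearest neighbor graphs are often preferred because they adapt to the local density of the data. At intersections, this adaptation can do harm. Take two subspaces of dimensions $d$ and $d+1$ that intersect in $d-1$ dimensions. With a common bandwidth, the limiting normalized Laplacian decouples \cite[Thm.~2.3]{BS}. For TSC the pair is thick, and a constant fraction of the points is misclassified. With a common bandwidth all clusters relax on the same time scale. With a common number of neighbors they do not, which is why $\dm$ enters \eqref{eq:crit} even when the subspace attaining it meets no other.

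Our results are asymptotic, with constants that depend on the subspaces. They do not cover noise, or $q$ proportional to $N$ as in the experiments of \cite{HB}. When there is no thick pair but some pair is not thin, we do not decide whether TSC is consistent at some special proportions.

\appendix

\section{Properties of the graph $G$}\label{app:graph}

In this appendix we weaken the first condition in \eqref{eq:regime} to $n_\ell/N\ge1/\log(1/p)$. Throughout, $N$ is large and functions may be vector-valued. Up to and including Lemma~\ref{lem:couple}, implied constants depend only on the subspaces.

\subsection{Setup}

We identify $x$ with $-x$, so that $s$ is the geodesic distance on projective space. Its balls are denoted by $B(z,r)$. The subspace $S_\ell$ becomes a projective subspace $M_\ell$ of dimension $D_\ell=d_\ell-1$, with uniform probability measure $\mu_\ell$. Let $\Dm=\dm-1$ and
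\[
h_\ell=(q/n_\ell)^{1/D_\ell}=p^{1/D_\ell+o(1)} .
\]
We number the clusters so that $h_1\le\dots\le h_L$. Then also $D_1\le\dots\le D_L$. With the convention $s(x,\emptyset)=1$, expanding $x$ in principal vectors gives
\begin{equation}\label{eq:angle}
s(x,M_k\cap M_\ell)\lesssim s(x,M_k),\qquad x\in M_\ell .
\end{equation}

Balls form a Vapnik--Chervonenkis class. By the relative deviation inequality \cite[Thm.~5.1]{BBL}, with probability at least $1-1/N$, all balls $B$ and all $\ell$ satisfy
\begin{equation}\label{eq:vc}
\big|\,|\X_\ell\cap B|-n_\ell\mu_\ell(B)\big|\lesssim\sqrt{n_\ell\mu_\ell(B)\log N}+\log N .
\end{equation}
We call a data set \emph{typical} if it satisfies \eqref{eq:vc} and has no tied distances. All arguments below are deterministic and concern typical data sets. By \eqref{eq:vc}, the empirical measure of $\X_\ell$ converges weakly to $\mu_\ell$. Moreover, given $\omega>0$, for $C_0$ large enough we have
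\begin{equation}\label{eq:count}
|\X_\ell\cap B(z,r)|\asymp q\,(r/h_\ell)^{D_\ell},\qquad z\in M_\ell,\quad \omega h_\ell\le r\le1,
\end{equation}
with constants independent of $\omega$. The upper bound also holds for centers outside $M_\ell$. We fix $\omega$, and with it $C_0$, in the proof of Lemma~\ref{lem:interp}. By \eqref{eq:count}, the $q$ nearest neighbors of $x\in\X_\ell$ lie within distance $O(h_\ell)$ of $x$.

Every vertex has $O(q)$ incident edges, by Stone's cone argument \cite{Stone}. Indeed, cover the directions at $x$ by $O(1)$ cones of angular diameter less than $\pi/3$. If $y,z$ lie in one cone and $s(x,y)\le s(x,z)$, then $s(y,z)<s(x,z)$, since the exponential map is $1$-Lipschitz. Hence at most $q$ points in each cone select $x$.

Set $V=\sum_{x,y}A_{xy}$, $\pi(x)=V^{-1}\sum_yA_{xy}$, and $\|u\|_\pi^2=\sum_x\pi(x)|u(x)|^2$. The nonzero weights lie between two positive constants. Writing $x\sim y$ for adjacency, we get
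\[
\pi(x)\asymp\frac1N,\qquad
\En(u):=\frac1{2V}\sum_{x,y}A_{xy}|u(x)-u(y)|^2\asymp\frac1{Nq}\sum_{x\sim y}|u(x)-u(y)|^2 .
\]
The $\lambda_i$ are the min-max values of $\En(u)/\|u\|_\pi^2$. The rows in Step~2 are $Y(x)=F(x)/|F(x)|$, where $F=(u_1,\dots,u_L)$ consists of $\pi$-orthonormal eigenvectors of this quotient and $u_1=1$. Thus
\begin{equation}\label{eq:F}
|F|\ge1,\qquad \sum_x\pi(x)F(x)F(x)^T=I_L,\qquad \En(F)\le L\lambda_L .
\end{equation}

Let $\Sigma_\ell=M_\ell\cap\bigcup_{k<\ell}M_k$. This is a finite union of proper projective subspaces of $M_\ell$. Remove from $M_\ell$ those of them that are hyperplanes, and call the remaining components \emph{chambers}. In its intrinsic metric $s_\Omega$, a chamber $\Omega$ is either $M_\ell$ or the interior of a convex spherical polyhedron. Let $\bar\Omega$ be its completion. Its balls $B_\Omega(z,r)$, $r\le1/2$, are convex and have measure $\asymp r^{D_\ell}$. So the Poincar\'e inequality holds on these balls with constant $O(r^2)$. The Poincar\'e inequality and Rellich's theorem also hold on $\Omega$. Integrals over subsets of $M_\ell$ are taken with respect to $\mu_\ell$.

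We next fix two constants. By \eqref{eq:count}, there is a $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:delta}
\text{every ball of radius $2\delta h_\ell$ contains at most $q/2$ points of }\textstyle\bigcup_{j\ge\ell}\X_j .
\end{equation}
Call a point of $M_\ell$ \emph{regular} if its distance from $\Sigma_\ell$ is at least $\eta h_\ell$. For a data point, this always refers to its own cluster. The $2\eta h_\ell$-neighborhood of $\Sigma_\ell$ covers a fraction $O(\eta/\delta)$ of any ball $B_\Omega(z,\delta h_\ell/2)$. We can therefore fix $\eta<\delta/2$ such that every $B_\Omega(z,\delta h_\ell)$ contains a ball of radius $\eta h_\ell$ consisting of regular points. Let $\X_\Omega$ be the set of regular points of $\X_\ell$ in $\Omega$. Then
\begin{equation}\label{eq:many}
|\X_\Omega\cap B_\Omega(z,\delta h_\ell)|\gtrsim q,\qquad z\in\bar\Omega .
\end{equation}
By \eqref{eq:count}, the fraction of irregular data points tends to zero.

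\subsection{Regular and irregular points}

For a function $u$ on $\X$ and a chamber $\Omega$ of $M_\ell$, define
\[
\tilde u(z)=\frac{\sum_{x\in\X_\Omega}\phi(z,x)u(x)}{\sum_{x\in\X_\Omega}\phi(z,x)},\qquad
\phi(z,x)=\big(1-s_\Omega(z,x)/h_\ell\big)_+,\qquad z\in\Omega .
\]

\begin{lemma}\label{lem:interp}
We have $\int_\Omega|\tilde u|^2\lesssim (N/n_\ell)\|u\|_\pi^2$, and
\begin{equation}\label{eq:interp}
\int_\Omega|\nabla\tilde u|^2\lesssim h_\ell^{D_\ell-2}\,\frac{\En(u)}p,\qquad
\frac1N\sum_{x\in\X_\Omega}\avg_{B_\Omega(x,h_\ell)}|u(x)-\tilde u|^2\lesssim\En(u).
\end{equation}
\end{lemma}

\begin{proof}
Write $h=h_\ell$ and $D=D_\ell$. Fix $z\in\Omega$, and let $\mathcal R=\X_\Omega\cap B_\Omega(z,h)$, so that $|\mathcal R|\asymp q$. Let $e(z)$ be $q^{-2}$ times the sum of $|u(x)-u(y)|^2$ over the edges inside $\X_\ell\cap B(z,2h)$.

\emph{Step 1: paths.} We claim that there is a constant $\epsilon\in(0,\eta/4)$ such that any $x,y\in\mathcal R$ are joined in $B_\Omega(z,h)$ by a path of length at most $4h$ that keeps distance $\epsilon h$ from $\Sigma_\ell$. Pick $v$ uniformly from the regular part of $B_\Omega(z,h)$, which has measure $\gtrsim h^D$. Follow the geodesics from $x$ to $v$ and from $v$ to $y$. On the sphere, the points on one side of a hyperplane and at distance at least $\eta h$ from it form a convex cap. So the path keeps distance $\eta h$ from the hyperplanes in $\Sigma_\ell$.

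The rest of $\Sigma_\ell$ has codimension at least two. Its part in $B(z,2h)$ is covered by $O(\epsilon^{2-D})$ balls of radius $\epsilon h$ centered on $\Sigma_\ell$. Seen from the regular point $x$ or $y$, the double of such a ball subtends a solid angle $O(\epsilon^{D-1})$. The path thus meets one of the doubled balls with probability $O(\epsilon)$. This proves the claim for small $\epsilon$.

\emph{Step 2: chains.} By \eqref{eq:angle}, we can fix $\omega<\epsilon/2$ such that $B(x',3\omega h)$ misses $\bigcup_{k<\ell}M_k$ whenever $x'\in M_\ell$ and $s(x',\Sigma_\ell)\ge\epsilon h/2$. By \eqref{eq:delta}, a data point $x'\in\X_\ell$ of this kind is adjacent to all other data points in that ball.

Place $O(1)$ balls of radius $\omega h$ along the path, with consecutive centers at distance at most $\omega h$, starting at $x$ and ending at $y$. Each contains $\asymp q$ points of $\X_\ell$, and those in consecutive balls are all adjacent. So the means of $u$ over consecutive balls differ by $O(e(z)^{1/2})$. The squared difference between $u(x)$ and the mean over the first ball is $\lesssim q^{-1}\sum|u(x)-u(x')|^2$, where the sum runs over the neighbors $x'$ of $x$ in that ball. The same holds at $y$. Summing over $x$ and $y$ gives
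\[
q^{-2}\sum_{x,y\in\mathcal R}|u(x)-u(y)|^2\lesssim e(z).
\]

\emph{Step 3: integration.} By \eqref{eq:many}, $\tilde u(z)$ is an average of $u$ over $\mathcal R$ with weights $O(1/q)$. Also, $\nabla\tilde u=\sum_x(u(x)-\tilde u)\nabla\phi/\sum_x\phi$ and $|\nabla\phi|\le1/h$. Hence, for almost every $z$,
\[
h^2|\nabla\tilde u(z)|^2\lesssim\frac1q\sum_{x\in\mathcal R}|u(x)-\tilde u(z)|^2\lesssim e(z),\qquad
|\tilde u(z)|^2\lesssim\frac1q\sum_{x\in\mathcal R}|u(x)|^2 .
\]
Now integrate over $z$, using $\int_\Omega e\lesssim h^D\En(u)/p$ and $h^D=q/n_\ell$.
\end{proof}

Irregular points may have few neighbors in their own cluster. We control them by following edges into clusters of smaller index.

\begin{lemma}\label{lem:descent}
To each $x\in\X_\ell$ with $s(x,\Sigma_\ell)\le\delta h_\ell$ one can assign a random regular point $T(x)\in\bigcup_{j<\ell}\X_j$ such that $s(x,T(x))\lesssim h_\ell$ and, with sums over all such $x$,
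\[
\frac1N\sum_x\EX|u(x)-u(T(x))|^2\lesssim\En(u)\ \text{ for all }u,\qquad
\sum_x\mathrm P[T(x)=y]\lesssim1\ \text{ for all }y .
\]
\end{lemma}

\begin{proof}
For some $k<\ell$, the ball $B(x,2\delta h_\ell)$ contains a ball of radius $\delta h_k$ centered on $M_k$, and hence $\gtrsim q$ points of $\X_k$. Either all these points are among the $q$ nearest neighbors of $x$, or all $q$ nearest neighbors lie in $B(x,2\delta h_\ell)$. In the second case \eqref{eq:delta} applies. In both cases, $\gtrsim q$ of the nearest neighbors belong to clusters of index less than $\ell$.

Jump to one of them uniformly at random, and repeat as long as the current point is irregular. The index decreases at each jump and $\Sigma_1=\emptyset$. So the walk stops after fewer than $L$ jumps, each of length $O(h_\ell)$. Let $T(x)$ be its endpoint.

Start one walk from every admissible $x$. Transition probabilities are $O(1/q)$ and degrees are $O(q)$. By induction on the number of jumps, the expected number of walks through any edge is $O(1/q)$, and through any vertex it is $O(1)$. The vertex bound gives the second inequality. The edge bound and the Cauchy--Schwarz inequality along each walk give the first.
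\end{proof}

We record two consequences. Let $g=(g_\ell)$ be a family of Lipschitz functions on the $M_\ell$, and write $g(x)=g_\ell(x)$ for $x\in\X_\ell$. Each point of $\Omega$ lies in $O(q)$ of the balls in \eqref{eq:interp}. Therefore
\begin{equation}\label{eq:reg}
\frac1N\sum_{\X_\Omega}|u-g|^2\lesssim\En(u)+\frac{n_\ell}N\int_\Omega|\tilde u-g_\ell|^2+h_\ell^2\,\mathrm{Lip}(g_\ell)^2 .
\end{equation}
Next, let $N_{\rm irr}$ be the number of irregular data points. Comparing each irregular $x$ with $T(x)$ gives
\begin{equation}\label{eq:irr}
\frac1N\sum_{\X}|u-g|^2\lesssim\En(u)+\frac1N\sum_\Omega\sum_{\X_\Omega}|u-g|^2+\frac{N_{\rm irr}}N\|g\|_\infty^2 .
\end{equation}

\subsection{The conductance of an intersection}

Suppose that $\Sigma_\ell\ne\emptyset$, and let $\tau=\dim\Sigma_\ell$. For every chamber $\Omega$ of $M_\ell$, the completion $\bar\Omega$ contains a closed $\tau$-dimensional ball $J$ lying in $\Sigma_\ell$. Indeed, either $\Omega=M_\ell$, or $\tau=D_\ell-1$ and we can take $J$ in a facet.

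\begin{lemma}\label{lem:couple}
Fix such $\Omega$ and $J$. There are an index $j<\ell$ with $M_j\cap J\ne\emptyset$ and a chamber $\Omega'$ of $M_j$ with the following property. For fixed $R\in(0,1/2]$, large $N$, and every $u$, there are balls $B$ of $\Omega$ and $B'$ of $\Omega'$, of radius $R$, with
\begin{equation}\label{eq:couple}
\avg_{z\in B,\ z'\in B'}|\tilde u(z)-\tilde u(z')|^2\lesssim\frac{\En(u)}p\Big(h_\ell^\tau+\sum_{i\in\{j,\ell\}}h_i^{D_i-2}\,\Theta_i\Big).
\end{equation}
The implied constant does not depend on $R$, and
\[
\Theta_i=\begin{cases}R,&D_i\le\tau+1,\\ \log^2(1/p),&D_i=\tau+2,\\ 0,&D_i\ge\tau+3.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of points of $\X_\Omega$ within distance $\delta h_\ell$ of $J$. By \eqref{eq:many}, $|W|\gtrsim qh_\ell^{-\tau}$. By \eqref{eq:count}, a ball of radius $r\ge h_\ell$ contains $\lesssim q(r/h_\ell)^\tau$ points of $W$. Choose $\xi_\ell$ uniformly from $W$. Let $\Omega'\subset M_j$ be the chamber that maximizes $\mathrm P[T(\xi_\ell)\in\X_{\Omega'}]$. Condition on this event, which has probability $\gtrsim1$, and set $\xi_j=T(\xi_\ell)$. As $s(\xi_j,J)\lesssim h_\ell\to0$, the space $M_j$ meets $J$. For $i\in\{j,\ell\}$ and all $y,z,r$, Lemma~\ref{lem:descent} gives
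\[
\EX|u(\xi_\ell)-u(\xi_j)|^2\lesssim h_\ell^\tau\frac{\En(u)}p,\qquad
\mathrm P[\xi_i=y]\lesssim\frac{h_\ell^\tau}q,\qquad
\mathrm P[\xi_i\in B(z,r)]\lesssim(r\vee h_\ell)^\tau .
\]

Let $B_i(r)$ be the ball of radius $r$ around $\xi_i$ in its chamber. The second bound and \eqref{eq:interp} yield
\[
\EX\avg_{B_i(h_i)}|u(\xi_i)-\tilde u|^2\lesssim h_\ell^\tau\,\En(u)/p .
\]
The Poincar\'e inequality, Fubini's theorem, the third bound, and \eqref{eq:interp} yield
\[
\EX\avg_{B_i(r)}\Big|\tilde u-\avg_{B_i(r)}\tilde u\Big|^2\lesssim r^{2-D_i}\,\EX\int_{B_i(r)}|\nabla\tilde u|^2\lesssim a_i(r)\frac{\En(u)}p,\qquad a_i(r):=\Big(\frac r{h_i}\Big)^{2-D_i}(r\vee h_\ell)^\tau .
\]
The means over two nested balls of comparable radii differ by at most a constant times the root mean square oscillation over the larger one. We telescope over the radii $r=R,R/2,R/4,\dots$ that are at least $h_i$. By Minkowski's inequality, the expected left side of \eqref{eq:couple}, for $B=B_\ell(R)$ and $B'=B_j(R)$, is
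\[
\lesssim\frac{\En(u)}p\Big(h_\ell^\tau+\sum_{i\in\{j,\ell\}}\Big(\sum_ra_i(r)^{1/2}\Big)^2\Big).
\]

We have $a_i(h_i)=h_\ell^\tau$. The function $a_i$ is a power of $r$, with exponent $2-D_i$ for $r\le h_\ell$ and exponent $2-D_i+\tau$ for $r\ge h_\ell$. There are three cases.
\begin{itemize}
\item If $D_i\ge\tau+3$, both exponents are negative, and the squared sum is $O(h_\ell^\tau)$.
\item If $D_i=\tau+2$, a range with negative exponent contributes $O(h_\ell^\tau)$. At the other $O(\log(1/p))$ radii, $a_i(r)=h_i^{D_i-2}$.
\item If $D_i\le\tau+1$, the ranges with positive exponent contribute $O(a_i(R))=O(h_i^{D_i-2}R)$, and a range with negative exponent contributes $O(h_\ell^\tau)$. An exponent vanishes only if $D_i=2$. Then $\tau\ge1$, and that range contributes $O(h_\ell\log^2(1/p))=o(1)$.
\end{itemize}
Thus \eqref{eq:couple} holds in expectation, and hence for some realization.
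\end{proof}

\subsection{Limits of the spectral embedding}

Consider a sequence of typical data sets with $n_\ell/N\to w_\ell\ge0$. We pass to subsequences freely. In particular, we may assume that the numbering and the chambers in Lemma~\ref{lem:couple} do not depend on $N$. For $f=(f_\ell)$, set $\|f\|^2=\sum_\ell w_\ell\int|f_\ell|^2$. Define
\begin{equation}\label{eq:sigma}
\sigma_\ell:=p^{\gamma-1}h_\ell^{D_\ell-2}=p^{\gamma-2/D_\ell}(n_\ell/N)^{2/D_\ell-1}.
\end{equation}
If $\ell$ is minimal and $w_\ell>0$, then $\sigma_\ell=O(1)$. If $\ell$ is not minimal, then $\sigma_\ell$ is at most a positive power of $p$.

\begin{lemma}\label{lem:compact}
Let $\|u\|_\pi=O(1)$ and $\En(u)=O(p^\gamma)$. Suppose that $N^{-1}\sum_{\X_\Omega}|u|^2\to0$ for all chambers of clusters with $w_\ell=0$. Then, along a subsequence, there is an $f=(f_\ell)$ with the following properties.

(a) If $w_\ell>0$ and $\Omega$ is a chamber of $M_\ell$, then $\tilde u\to f_\ell$ in $L^2(\Omega)$ and $f_\ell\in H^1(\Omega)$. Unless $\ell$ is minimal, $f_\ell$ is constant on $\Omega$.

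(b) For all Lipschitz $g$, we have $\limsup N^{-1}\sum_\X|u-g|^2\lesssim\|f-g\|^2$.

(c) If $w_\ell>0$, the empirical law of $u$ on $\X_\ell$ converges to the law of $f_\ell$. Moreover, $N^{-1}\sum_\X uu^T\to\sum_\ell w_\ell\int f_\ell f_\ell^T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:interp}, $\int_\Omega|\tilde u|^2=O(1)$ and $\int_\Omega|\nabla\tilde u|^2=O(\sigma_\ell)$ when $w_\ell>0$. Rellich's theorem gives (a). Then \eqref{eq:reg} and \eqref{eq:irr} give (b). The statements in (c) hold with a Lipschitz $g$ in place of both $u$ and $f$. Letting $g\to f$ and using (b) proves (c).
\end{proof}

\begin{lemma}\label{lem:kmeans}
Suppose that Lemma~\ref{lem:compact} applies to $u=F$. Let $\nu_\ell$ be the law of $f_\ell/|f_\ell|$, and let $\nu=\sum_{\ell:w_\ell>0} w_\ell\nu_\ell$. Along a further subsequence, the following hold.

(a) For some $c>0$, every output group of TSC has at least $cN$ points.

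(b) Every atom of $\nu$ has a neighborhood $U$ such that all $x$ with $Y(x)\in U$ are in one output group.
\end{lemma}

\begin{proof}
By \eqref{eq:F} and Lemma~\ref{lem:compact}(c), the empirical law of $Y$ converges to $\nu$, and $\sum_\ell w_\ell\int f_\ell f_\ell^T$ is positive definite. So the support of $\nu$ has at least $L$ points. The $k$-means objectives, divided by $N$, converge uniformly over centers in the unit ball. Along a subsequence, the optimal centers thus converge to centers $c_1,\dots,c_L$ that are optimal for $\nu$.

The next facts are standard \cite[Sec.~4.1]{GL}. Any set of fewer than $L$ centers is strictly improved by adding a suitable point of the support. So the $c_i$ are distinct. However ties are broken, each cell has positive mass, and by optimality its centroid is $c_i$. Suppose that the set of points to which both $c_i$ and $c_j$ are nearest had positive mass. It can be included in the cell of $c_i$ or excluded from it, so its centroid would be $c_i$. This is impossible, because the set lies in the bisector of $c_i$ and $c_j$. Hence the open Voronoi cells have positive mass and carry all of $\nu$. Both claims now follow from the convergence of the centers.
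\end{proof}

Finally, suppose that \eqref{eq:N} holds and $w_\circ>0$. Take $L$ smooth bump functions on $M_\circ$ whose supports are disjoint and avoid the other $M_\ell$. For large $N$, the edges meeting these supports lie inside $\X_\circ$ and have length $O(h_\circ)$. The min-max principle gives
\begin{equation}\label{eq:lamL}
\En(F)\le L\lambda_L=O(h_\circ^2)=O(p^\gamma).
\end{equation}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Constants may now depend on $w$. Let $k<\ell$. An edge between $\X_k$ and $\X_\ell$ has length $O(h_\ell)$. By \eqref{eq:angle}, such edges exist only for intersecting pairs, and their endpoints are within distance $O(h_\ell)$ of $M_k\cap M_\ell$. By \eqref{eq:count}, this region contains $\lesssim qh_\ell^{1-t_{k\ell}}\asymp Np^{\beta_{k\ell}}$ points of $\X_\ell$. These edges therefore contribute $O(p^{\beta_{k\ell}})$ to the energy of a bounded function. The same count gives $N_{\rm irr}/N\lesssim\kappa_N$.

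\paragraph*{Step 1: $\lambda_L\lesssim p^\gamma\kappa_N$.}
By the min-max principle, it suffices to find functions $\chi_\ell$ with $\|\chi_\ell-1_{\X_\ell}\|_\pi\to0$ and $\En(\chi_\ell)\lesssim p^\gamma\kappa_N$. If $\beta_*>\gamma$, or if no pair intersects, take $\chi_\ell=1_{\X_\ell}$.

Now let $\beta_*=\gamma$. Edges that belong to pairs with $\beta_{k\ell}>\gamma$ are negligible. Call the other intersecting pairs \emph{borderline}. Since it is thin, a borderline pair has a minimal member, and $\dim(M_k\cap M_\ell)=\Dm-2$. The equation $\beta_{k\ell}=\gamma$ then shows that both members are minimal or $\dm=3$.

Let $K_\ell$ be the union of the $M_k\cap M_\ell$ over the borderline pairs containing $\ell$. Let $\varrho=C_1h_L$, with $C_1$ a large constant. Define $\psi_\ell(x)$ to be $1$ if $s(x,K_\ell)\le\varrho$, to be $0$ if $s(x,K_\ell)\ge\sqrt\varrho$, and to be affine in $\log s(x,K_\ell)$ in between. Let $\X_{\min}$ be the union of the minimal clusters. Edges inside $\X_{\min}$ have length $O(p^{\gamma/2})$. For $r\ge\varrho/2$, only $O(Nr^2)$ points of $\X_{\min}$ are within distance $r$ of $K_\ell$. Summing over dyadic $r\in[\varrho/2,2\sqrt\varrho]$, we see that the edges inside $\X_{\min}$ contribute
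\[
\lesssim\sum_rr^2\,\frac{p^\gamma}{r^2\log^2\varrho}\lesssim\frac{p^\gamma}{\log(1/p)}
\]
to the energy of $\psi_\ell$. Set
\[
\chi_\ell=(1-\psi_\ell)1_{\X_\ell}\quad\text{if $\ell$ is minimal},\qquad
\chi_\ell=1_{\X_\ell}+\psi_\ell1_{\X_{\min}}\quad\text{otherwise}.
\]
If $\ell$ is minimal, $\chi_\ell$ vanishes at both ends of every edge between the two clusters of a borderline pair. The same is true if $\ell$ is not minimal and $K_\ell=\emptyset$. In the remaining case, $\dm=3$ and $\gamma=1$. No pair then has $\beta_{k\ell}>\gamma$, so non-minimal subspaces do not intersect each other. Hence $\chi_\ell=1$ at both ends of all edges meeting $\X_\ell$, and $\chi_\ell=0$ at both ends of all edges meeting another non-minimal cluster. In all cases, $\En(\chi_\ell)\lesssim p^\gamma\kappa_N$.

\paragraph*{Step 2: $F$ is nearly constant on each cluster.}
A pair with $d_k\le d_\ell=t_{k\ell}+1$ is not thin, so each $M_\ell$ is a single chamber. Let $m_\ell=\int_{M_\ell}\tilde F$, which is bounded by Lemma~\ref{lem:interp}. By the Poincar\'e inequality, \eqref{eq:interp}, and Step~1, $\int_{M_\ell}|\tilde F-m_\ell|^2\lesssim\sigma_\ell\kappa_N\lesssim\kappa_N$. Now \eqref{eq:reg} and \eqref{eq:irr}, with $g_\ell=m_\ell$, give
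\[
\frac1N\sum_\ell\sum_{\X_\ell}|F-m_\ell|^2\lesssim\kappa_N .
\]
By \eqref{eq:F}, $\sum_\ell\pi(\X_\ell)m_\ell m_\ell^T\to I_L$. The square matrix with columns $\pi(\X_\ell)^{1/2}m_\ell$ is thus asymptotically orthogonal. So the unit vectors $e_\ell=m_\ell/|m_\ell|$ are eventually at mutual distance at least $1$.

\paragraph*{Step 3: rounding.}
Since $|F|\ge1$, we have $|Y-e_\ell|\le2|F-m_\ell|$. The optimal $k$-means cost is therefore $O(N\kappa_N)$. With $O(N\kappa_N)$ exceptions, a point $x\in\X_\ell$ has $Y(x)$ within $1/10$ of both $e_\ell$ and its assigned center. Each $e_\ell$ thus has a center within distance $1/5$. These $L$ centers are distinct, so there are no others. Every non-exceptional point of $\X_\ell$ is assigned to the center near $e_\ell$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:neg}}

If the statement is false, there is a sequence of typical data sets with $\CE\to0$. By \eqref{eq:lamL}, Lemmas~\ref{lem:compact} and~\ref{lem:kmeans} apply to $F$. Let $k<\ell$ be the thick pair, and set $\tau=\dim\Sigma_\ell$ and $\beta=1-\tau/D_\ell$. Then $\beta\le\beta_{k\ell}<\gamma$. We also have $\tau\ge\Dm-1$. This is trivial if $\Dm=1$, and otherwise it follows from
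\[
\tau>D_\ell(1-2/\Dm)\ge\Dm-2 .
\]

Let $\Omega$ be a chamber of $M_\ell$. Since $\ell$ is not minimal, $f_\ell$ equals a constant vector $a$ on $\Omega$. Take $j$ and $\Omega'$ from Lemma~\ref{lem:couple}. For $u=F$, the right side of \eqref{eq:couple} is
\[
\lesssim p^{\gamma-\beta}+\sigma_\ell\Theta_\ell+\sigma_j\Theta_j .
\]
The first two terms tend to zero, and so does the third unless $j$ is minimal. If $j$ is minimal, then $D_j\le\tau+1$ and the third term is $O(R)$.

For fixed $R$, the balls $B$ and $B'$ have measure bounded below, and $\tilde F\to f$ in $L^2$. It follows that $\operatorname{ess\,inf}_{\Omega'}|f_j-a|^2\lesssim R$. As $R$ is arbitrary, $a$ lies in the essential range of $f_j$.

Thus $a/|a|$ is an atom of $\nu_\ell$ and belongs to the support of $\nu_j$. By Lemmas~\ref{lem:compact}(c) and~\ref{lem:kmeans}(b), one output group contains a fixed positive fraction of both $\X_\ell$ and $\X_j$ along a subsequence. This contradicts $\CE\to0$. \qed

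\section{Proof of Theorem~\ref{thm:bdry} and Corollary~\ref{cor}}

Let $S_k,S_\ell$ be the pair, with $d_k\le d_\ell$. If the dimensions are equal, choose the names so that $S_\ell\ne S_\circ$. Suppose that the conclusion fails for arbitrarily small values of $w_\ell$. For each such value there are typical data sets with $N\to\infty$ and $\CE\to0$. A diagonal choice gives one sequence of typical data sets with $p\to0$ and
\[
\CE\to0,\qquad \frac1{\log(1/p)}\le\alpha:=\frac{n_\ell}N\to0,\qquad \frac{n_i}N\to\frac1{L-1}\quad(i\ne\ell).
\]
Along this sequence one output group has $o(N)$ points. Appendix~\ref{app:graph} applies, including \eqref{eq:lamL}, and $k<\ell$ in its numbering. We show that $N^{-1}\sum_{\X_\Omega}|F|^2\to0$ for every chamber $\Omega$ of $M_\ell$. Lemma~\ref{lem:kmeans}(a) then gives a contradiction.

By \eqref{eq:reg} with $g=0$, it suffices to prove $\alpha\int_\Omega|\tilde F|^2\to0$. Let $\tau=\dim\Sigma_\ell$ and $\beta=1-\tau/D_\ell$, so that $0<\beta\le\beta_{k\ell}\le\gamma$. Apply Lemma~\ref{lem:couple} with $R=1/2$. By the Poincar\'e inequality on $\Omega$,
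\[
\int_\Omega|\tilde F|^2\lesssim\int_\Omega|\nabla\tilde F|^2+\avg_{z\in B,\ z'\in B'}|\tilde F(z)-\tilde F(z')|^2+\int_{\Omega'}|\tilde F|^2 .
\]
Using Lemma~\ref{lem:interp}, \eqref{eq:couple}, and $h_\ell^\tau=(p/\alpha)^{1-\beta}$, we obtain
\[
\alpha\int_\Omega|\tilde F|^2\lesssim\alpha\sigma_\ell(1+\Theta_\ell)+\alpha^\beta p^{\gamma-\beta}+\alpha\sigma_j\Theta_j+\alpha .
\]
By \eqref{eq:sigma}, $\alpha\sigma_\ell=\alpha^{2/D_\ell}p^{\gamma-2/D_\ell}$. So all terms tend to zero, unless $\Theta_i=\log^2(1/p)$ for a minimal $i\in\{j,\ell\}$. This would require $\tau=\Dm-2$.

Suppose therefore that $\tau=\Dm-2$. The inequality $\beta_{k\ell}\le\gamma$ gives
\[
\tau\ge t_{k\ell}-1\ge(D_\ell/\Dm)\,\tau .
\]
Hence $t_{k\ell}=\dm-2$, and either $D_\ell=\Dm$ or $\tau=0$. In the first case the pair would be thin. In the second case, $\dm=3$ and $M_\ell$ is a single chamber. We then take for $J$ the point $M_k\cap M_\ell$. Both $M_j$ and $M_\ell$ contain $J$, so by hypothesis neither $j$ nor $\ell$ is minimal. This proves Theorem~\ref{thm:bdry}.

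In both parts of Corollary~\ref{cor}, \eqref{eq:N} holds and every pair has a minimal member. An intersecting pair with $t_{k\ell}\le\dm-3$ has $\beta_{k\ell}\ge3/(\dm-1)>\gamma$, and one with $t_{k\ell}=\dm-2$ is thin by definition. If $t_{k\ell}=\dm-1$, then $\beta_{k\ell}>\gamma$ is equivalent to $(\dm-3)(d_\ell-\dm-1)>2$, which fails when $d_\ell=\dm$. For $\dm=3$, such an intersection is not a line. Theorems~\ref{thm:pos} and~\ref{thm:bdry} now give the corollary. \qed

\section{Proof of Theorem~\ref{thm:gap}}

Write $D=\Dm$, and define $\rho_\ell$ by $\mu_\ell(B(z,\rho_\ell))=q/n_\ell$ for $z\in M_\ell$. For minimal $\ell$, the limit $b_\ell=\lim p^{-\gamma}\rho_\ell^2/(2D+4)$ exists and is positive. Consider the form
\[
Q(f)=\sum_{\ell\text{ minimal}}w_\ell b_\ell\int|\nabla f_\ell|^2
\]
on families $f$ with $f_\ell\in H^1(M_\ell)$, where $f_\ell$ is constant if $\ell$ is not minimal. Let $\Lambda_1\le\Lambda_2\le\cdots$ be its eigenvalues with respect to $\|f\|^2$. They are $0$, with multiplicity $L$, and the numbers $b_\ell\,2a(2a+D-1)$ for integers $a\ge1$, with finite multiplicities. We claim that, for typical data and each fixed $i$,
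\begin{equation}\label{eq:spec}
p^{-\gamma}\lambda_i\to\Lambda_i .
\end{equation}

We first deduce the theorem. Only $O(\sqrt x)$ distinct values $\Lambda_i$ lie below $x$, so the gaps $\Lambda_{i+1}-\Lambda_i$ are unbounded. For every $K$, some later gap thus strictly exceeds the first $K$ gaps. By \eqref{eq:spec}, $\hat L>K$ for large $N$. For the second statement, Appendix~\ref{app:pos} gives $\lambda_L\lesssim p^\gamma/\log(1/p)$, while $\lambda_i\asymp p^\gamma$ for $L<i\le K+1$ by \eqref{eq:spec}.

It remains to prove \eqref{eq:spec}. The set $U_\ell=M_\ell\setminus\bigcup_{k\ne\ell}M_k$ is open in $M_\ell$ and has full measure. Since $q/\log N\to\infty$, \eqref{eq:vc} implies the following, uniformly for $x\in\X_\ell$ in a compact subset of $U_\ell$. We have $A_{xy}=2+o(1)$ for $0<s(x,y)\le(1-o(1))\rho_\ell$, and $A_{xy}=0$ for $s(x,y)\ge(1+o(1))\rho_\ell$. The neighbors of $x$, rescaled by $1/\rho_\ell$, are asymptotically uniform in the unit ball. As $V=(2+o(1))Nq$, we also have $N\pi(x)\to1$. Since $N\pi$ is bounded everywhere, the convergence in Lemma~\ref{lem:compact} implies $\|u\|_\pi\to\|f\|$.

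\paragraph*{Upper bound.}
Let $f$ be smooth and set $u=\sum_\ell\chi_\ell f_\ell$, with $\chi_\ell$ from Appendix~\ref{app:pos}. This is well defined, because $\chi_\ell$ is supported on $\X_\ell$ unless $f_\ell$ is constant. By Step~1 of that appendix, edges between clusters contribute $o(p^\gamma)$ to $\En(u)$, and edges inside clusters contribute $o(p^\gamma)$ to $\En(u-f)$.

The mean of $\langle\nabla f_\ell,v\rangle^2$ over $|v|\le1$ is $|\nabla f_\ell|^2/(D+2)$. Taylor expansion on compact subsets of $U_\ell$, together with the degree bound elsewhere, gives $p^{-\gamma}\En(u)\to Q(f)$. Also $\|u\|_\pi\to\|f\|$. Applying this to the span of the first $i$ eigenfunctions of $Q$ yields $\limsup p^{-\gamma}\lambda_i\le\Lambda_i$.

\paragraph*{Lower bound.}
Let $u$ converge to $f$ as in Lemma~\ref{lem:compact}, and let $\ell$ be minimal. Choose $r=o(\rho_\ell)$ with $Nr^D/\log N\to\infty$, and let $\hat u(z)$ be the mean of $u$ over $\X_\ell\cap B(z,r)$. By \eqref{eq:vc}, Jensen's inequality, and Lemma~\ref{lem:compact}(b), $\hat u\to f_\ell$ in $L^2$.

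Let $U$ be open with compact closure in $U_\ell$. Again by \eqref{eq:vc} and Jensen's inequality, for a suitable $\rho=(1-o(1))\rho_\ell$, the edges inside $\X_\ell$ contribute at least
\[
(1-o(1))\,\frac{w_\ell\rho^2}2\int_U\ \avg_{|v|\le1}\Big|\frac{\hat u(\exp_z(\rho v))-\hat u(z)}\rho\Big|^2d\mu_\ell(z)
\]
to $\En(u)$. The geodesic flow preserves volume on the tangent bundle, so the difference quotient can be moved onto a test function. It therefore converges to $\langle\nabla f_\ell(z),v\rangle$ in the sense of distributions. Using lower semicontinuity of the $L^2$ norm, and letting $U$ increase to $U_\ell$, we get $\liminf p^{-\gamma}\En(u)\ge Q(f)$.

Finally, apply Lemma~\ref{lem:compact} to the first $i$ eigenvectors, along a subsequence that attains $\liminf p^{-\gamma}\lambda_i$. Their limits are orthonormal, and every unit vector $f$ in their span satisfies $Q(f)\le\liminf p^{-\gamma}\lambda_i$. Hence $\Lambda_i\le\liminf p^{-\gamma}\lambda_i$, which proves \eqref{eq:spec}. \qed

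\end{document}
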